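# Lower Bounds For Covering Certificates Of Copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how much Dickinson's certificate for copositivity can be shortened, in the worst case, by treating easy principal submatrices separately. For his refinement using Z-matrices we raise the lower bound from $3^{n/3}$ to $(1-o(1))2^n$, and we find the exponent of the error term. We then show that a constant fraction of $2^n$ vectors is still needed if the matrix may first be split into copositive summands, and all principal submatrices from a fixed class are accepted free of charge. This holds for every class of closed convex cones which is inherited by principal submatrices, contains the positive semidefinite and the nonnegative matrices, and omits some copositive matrix. The proof rests on an extension theorem: every positive definite matrix of even order $m$ is a principal submatrix of an exceptional extremal copositive matrix of order $m+3$. For even $m\ge4$, three additional rows is the best possible.

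**Keywords:** Copositive matrix; Certificate; Lower bound; Extreme ray; Principal submatrix

**Mathematics Subject Classification:** 15B48; 15A83; 90C25

## 1 Introduction

The copositive cone $\mathcal{COP}^n$ consists of the real symmetric matrices $X$ of order $n$ whose quadratic form is nonnegative on the nonnegative orthant. Membership of this cone is co-NP-complete to decide [12], and many ways of certifying it have been proposed; see [13] and, for recent examples, [1, 2].

Dickinson [4] introduced a certificate which needs only linear algebra. It is a list of vectors, each of which "covers" a family of principal submatrices, and it is complete when all of them are covered. One vector per principal submatrix always suffices, so the trivial upper bound on its size is $2^n-1$.

Three further results of [4] lead to the question studied here. Firstly, some extremal copositive matrices which are exceptional (that is, not positive semidefinite plus nonnegative) have certificates of only quadratic size. Secondly, the trivial bound is attained by copositive matrices with strictly negative off-diagonal entries, but these are positive semidefinite. Thirdly, a refined certificate removes that obstacle by treating Z-matrices separately. For the refined certificate, [4, Example 6.7] gives a lower bound of $3^{n/3}$, based on the graphs of Moon and Moser [11]. We are not aware of a better one.

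One might therefore hope to lower the base of the exponential, either with the refined certificate itself, or by using a larger class of easy submatrices, or by writing $X$ as a sum of matrices with short certificates. We show that none of these is possible.

In Section 4 we prove that the worst-case size of the refined certificate is
$$2^n-2^{(1+o(1))\sqrt{(n\log_2 n)/2}}.$$
Our main result, Theorem 6.3, concerns any class of closed convex cones of copositive matrices which is inherited by principal submatrices and contains the positive semidefinite and the nonnegative matrices. If the class omits a copositive matrix of order $r$, then for each $n\ge 2r+4$ some extremal matrix of order $n$ needs at least $2^{n-2r-4}$ vectors just to cover its principal submatrices outside the class. Since the matrix is extremal, splitting it is of no use. For any fixed level of Parrilo's hierarchy the bound is $2^{n-14}$.

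To lose only a constant factor, we must make a matrix of arbitrary order extremal by adding a bounded number of rows. In Section 5 we show that three rows suffice for every positive definite matrix of even order, and that two do not. The extensions belong to Hildebrand's family of matrices with circulant zero support set [9]. He described the faces containing this family, found its dimension and constructed extremal members. What we add is that a principal submatrix of order $n-3$ can be any prescribed positive definite matrix.

## 2 Notation

We largely follow [4]. We write $[1{:}n]=\{1,\dots,n\}$, and $\mathbb P[n]$ for the collection of its nonempty subsets. The nonnegative and positive orthants are $\mathbb R^n_+$ and $\mathbb R^n_{++}$, and inequalities between vectors are entrywise. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1_n$ and the identity matrix is $I_n$. For $u\in\mathbb R^n$ we put
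$$\operatorname{supp}(u)=\{i:u_i\ne0\},\qquad \operatorname{supp}_{\ge0}(u)=\{i:u_i\ge0\}.$$

The space of real symmetric matrices of order $n$ is $\mathcal S^n$. For $X\in\mathcal S^n$ we write $q_X(v)=v^{\mathsf T}Xv$, and $X_{\mathcal I}$ for the principal submatrix indexed by $\mathcal I$. A *Z-matrix* is a matrix with no positive off-diagonal entry.

The cone of sums of a positive semidefinite and a symmetric nonnegative matrix is $\mathcal{SPN}^n$, and the matrices in $\mathcal{COP}^n\setminus\mathcal{SPN}^n$ are *exceptional*. A copositive matrix with an exceptional principal submatrix is exceptional. A nonzero matrix is *extremal* (resp. *exposed*) if it generates an extreme (resp. exposed) ray of $\mathcal{COP}^n$. Exposed matrices are extremal, and every copositive matrix is a finite sum of extremal ones.

A *zero* of $X\in\mathcal{COP}^n$ is a vector $v\in\mathbb R^n_+\setminus\{0\}$ with $q_X(v)=0$. We will use three known facts.

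**Lemma 2.1.** *Let $X\in\mathcal{COP}^n$.*

1. *If $v$ is a zero of $X$, then $Xv\ge0$, and $(Xv)_i=0$ for $i\in\operatorname{supp}(v)$* ([3, p. 200], [5, Lemma 2.5]).
2. *If $X$ is exceptional and extremal, then its zeros span $\mathbb R^n$* ([8, Theorem 4.5]).
3. *If $X$ is extremal and has rank at least three, then it is exceptional* ([7, Theorem 3.2]).

## 3 Covering Certificates

Given $X\in\mathcal S^n$, we say that $u\in\mathbb R^n$ *covers* $\mathcal I\in\mathbb P[n]$ if $u$ has a positive entry and
$$\operatorname{supp}(u)\subseteq\mathcal I\subseteq\operatorname{supp}_{\ge0}(Xu).$$
Negative entries are allowed in $u$, and our lower bounds take this into account.

**Theorem 3.1** ([4, Theorems 4.6 and 6.5]). *For $X\in\mathcal S^n$ the following are equivalent:*

1. *$X$ is copositive.*
2. *Every $\mathcal I\in\mathbb P[n]$ is covered by some vector.*
3. *There are sets $\mathcal U\subseteq\mathbb R^n\setminus(-\mathbb R^n_+)$ and $\mathcal W\subseteq\mathbb R^n_+\setminus\{0\}$ such that*
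   - *each vector of $\mathcal U\cup\mathcal W$ covers its own support;*
   - *$X_{\operatorname{supp}(w)}$ is a Z-matrix for each $w\in\mathcal W$;*
   - *each $\mathcal I\in\mathbb P[n]$ for which $X_{\mathcal I}$ is a Z-matrix lies in the support of some $w\in\mathcal W$;*
   - *each remaining $\mathcal I\in\mathbb P[n]$ is covered by a vector of $\mathcal U\cup\mathcal W$.*

We let $\zeta(X)$ be the least value of $|\mathcal U|+|\mathcal W|$ in statement 3. We also consider a much more generous measure, in which easy submatrices cost nothing.

**Definition 3.2.** A *base class* is a sequence $\mathcal K=(\mathcal K^n)_{n\ge1}$ of closed convex cones with $\mathcal{SPN}^n\subseteq\mathcal K^n\subseteq\mathcal{COP}^n$, such that $X\in\mathcal K^n$ implies $X_{\mathcal I}\in\mathcal K^{|\mathcal I|}$ for all $\mathcal I\in\mathbb P[n]$. For $X\in\mathcal{COP}^n$, we let $c_{\mathcal K}(X)$ be the least number of vectors which together cover all $\mathcal I$ with $X_{\mathcal I}\notin\mathcal K^{|\mathcal I|}$.

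Such a list of vectors does prove copositivity, since by [4, Lemma 4.4] a minimal set $\mathcal I$ with $X_{\mathcal I}$ not copositive cannot be covered. Copositive Z-matrices are positive semidefinite [4, Lemma 6.2], so for every base class
$$c_{\mathcal K}(X)\le c_{\mathcal{SPN}}(X)\le\zeta(X)\le2^n-1.$$

## 4 Treating Z-matrices Separately

We begin with the worst case of $\zeta$. The lower bound uses the sign pattern of [4, Example 6.7], but with large classes and very small positive entries.

**Theorem 4.1.** *As $n\to\infty$ we have*
$$\max_{X\in\mathcal{COP}^n}\zeta(X)=2^n-2^{(1+o(1))\sqrt{(n\log_2n)/2}}.$$

*Proof.* Let $n$ be large and $s=\lceil\sqrt{(n\log_2n)/2}\,\rceil$, so that $(n/s)\log_2s=(1+o(1))s$.

For the lower bound, partition $[1{:}n]$ into $p=\lceil n/s\rceil$ classes with at most $s$ elements each. For $\delta\in[0,1]$ let $X(\delta)$ have diagonal entries $n$, off-diagonal entries $\delta$ within a class, and entries $-1$ between classes. It is positive definite by diagonal dominance.

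If $\mathcal I$ meets at least two classes, then $X(0)_{\mathcal I}=nI-N$, where $N$ is the adjacency matrix of a connected graph on at most $n$ vertices. Its inverse $\sum_{k\ge0}n^{-k-1}N^k$ is entrywise positive. Fix $\delta>0$ so small that, for $X=X(\delta)$, the inverse of $X_{\mathcal I}$ is entrywise positive for all these $\mathcal I$.

Call $\mathcal I$ *mixed* if it meets at least two classes and contains two elements of some class. Then $X_{\mathcal I}$ is not a Z-matrix, so some $u\in\mathcal U\cup\mathcal W$ covers $\mathcal I$. The vector $X_{\mathcal I}u_{\mathcal I}$ is nonnegative and nonzero, so $u_{\mathcal I}>0$ and $\operatorname{supp}(u)=\mathcal I$. Each mixed set thus needs its own vector, and
$$\zeta(X)\ge2^n-p2^s-(s+1)^p=2^n-2^{(1+o(1))s}.$$

For the upper bound, take any $X\in\mathcal{COP}^n$ and start with one vector for each $\mathcal I\in\mathbb P[n]$. If $X_{\mathcal I}$ is a Z-matrix, we put in $\mathcal W$ a nonnegative vector with support $\mathcal I$ which covers $\mathcal I$; this exists by [4, Lemma 6.2]. Otherwise we put in $\mathcal U$ any vector covering $\mathcal I$. Consider the graph joining distinct $i,j$ when $x_{ij}>0$. Its nonempty independent sets are those which index Z-matrices.

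Suppose some vertex $i$ has at least $s$ neighbours. Then $e_i$ covers every set consisting of $i$ and a nonempty set of its neighbours. It can therefore replace at least $2^s-1$ of the vectors chosen for $\mathcal U$.

Otherwise, let $t=\lfloor n/s\rfloor$. An independent set of size $j<t$ can be extended by one vertex in at least $n-js\ge(t-j)s$ ways. Hence there are at least $s^{t-1}t!/(t-1)!\ge s^{t-1}$ independent sets of size $t-1$. Each lies in an independent set of size $t$, so their vectors can be discarded.

In both cases $\zeta(X)\le2^n-\min\{2^s-1,\,s^{t-1}\}=2^n-2^{(1+o(1))s}$. □

The matrices giving this lower bound are still positive definite. In the next two sections we remove this weakness.

## 5 Extending Positive Definite Matrices

### 5.1 Three rows are sufficient

In this subsection indices are taken modulo $n$. We first recall a criterion of Hildebrand.

**Lemma 5.1** ([9, Theorem 2.9]). *Let $n\ge5$ and $X\in\mathcal S^n$. For $j\in[1{:}n]$ let $u_j\in\mathbb R^n_+$ have support $[1{:}n]\setminus\{j,j+1\}$ and satisfy $q_X(u_j)=0$. If $X_{\operatorname{supp}(u_j)}$ is positive semidefinite and $u_j^{\mathsf T}Xu_{j+1}\ge0$ for all $j$, then $X$ is copositive.*

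We will construct $X^{-1}$ rather than $X$. To our knowledge, the idea of obtaining exceptional matrices from a cyclic pattern in the inverse goes back to Johnson and Reams [10]. Our starting point is the Gram matrix of the sides of a regular ideal hyperbolic polygon, which has rank three. We add a small multiple of the inverse of the prescribed matrix, and then move the sides to restore the pattern.

**Theorem 5.2.** *Let $A$ be positive definite of even order $m\ge2$, and let $n=m+3$. Then there is an exceptional exposed matrix $X\in\mathcal{COP}^n$ with $X_{[1:m]}=A$. Moreover, $X$ can be chosen so that the supports of its zeros are exactly the sets $[1{:}n]\setminus\{j,j+1\}$, $j\in[1{:}n]$.*

*Proof.* **Construction.** Let $C=\operatorname{diag}(1,-1,-1)$, $\langle p,p'\rangle=p^{\mathsf T}Cp'$, $\varphi=\pi/n$ and
$$p_j=\frac1{\sin\varphi}\big(\cos\varphi,\ \cos2j\varphi,\ \sin2j\varphi\big)^{\mathsf T},\qquad j\in[1{:}n].$$
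These points lie on a circle in a plane which misses the origin, so any three of them are linearly independent. We have
$$\langle p_i,p_j\rangle=\frac{2\sin^2((i-j)\varphi)}{\sin^2\varphi}-1.$$
This equals $-1$ for $i=j$, equals $1$ for $i=j\pm1$, and exceeds $1$ otherwise.

Consider the map $\mathbb R^{3n}\to\mathbb R^{2n}$ which sends $n$ vectors to the numbers $\langle p_j,p_j\rangle$ and $\langle p_j,p_{j+1}\rangle$. Its derivative at our configuration is surjective. Indeed, a linear dependence among the gradients, with coefficients $\alpha_j$ and $\beta_j$ respectively, gives
$$2\alpha_jp_j+\beta_jp_{j+1}+\beta_{j-1}p_{j-1}=0\quad\text{for all }j,$$
and so all the coefficients vanish.

Let $G=A^{-1}\oplus O_3$, where $O_3$ is the zero matrix of order three. By the implicit function theorem, for small $\varepsilon\ge0$ there are vectors $p_j(\varepsilon)$, continuous in $\varepsilon$, with $p_j(0)=p_j$ and
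$$\langle p_j(\varepsilon),p_j(\varepsilon)\rangle=-1-\varepsilon g_{jj},\qquad\langle p_j(\varepsilon),p_{j+1}(\varepsilon)\rangle=1-\varepsilon g_{j,j+1}.$$
Let $L\in\mathbb R^{n\times3}$ have rows $p_j(\varepsilon)^{\mathsf T}$, and put $\Gamma=LCL^{\mathsf T}+\varepsilon G$. For all sufficiently small $\varepsilon\ge0$, any three rows of $L$ are independent and
$$\gamma_{jj}=-1,\qquad\gamma_{j,j+1}=1,\qquad\gamma_{ij}>1\ \text{ for } i\notin\{j-1,j,j+1\}.\tag{1}$$
By continuity we may also assume that each principal submatrix of $\Gamma$ of order three has, like $C$, one positive and two negative eigenvalues.

Now let $\varepsilon>0$, and split $L$ into its first $m$ rows $L_1$ and its last three rows $L_2$. Then
$$\Gamma=T\begin{pmatrix}\varepsilon A^{-1}&0\\0&C\end{pmatrix}T^{\mathsf T},\qquad T=\begin{pmatrix}I_m&L_1\\0&L_2\end{pmatrix}.$$
Thus $\Gamma$ is nonsingular with exactly two negative eigenvalues. We define
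$$X=\varepsilon\Gamma^{-1}=T^{-\mathsf T}(A\oplus\varepsilon C)T^{-1}.$$
As $T^{-1}e_i=e_i$ for $i\le m$, we have $X_{[1:m]}=A$.

**Copositivity.** If $|\mathcal J|=3$, then $\Gamma_{\mathcal J}$ is nonsingular and has as many negative eigenvalues as $\Gamma$. Its Schur complement in $\Gamma$ is therefore positive definite. The inverse of this Schur complement is $(\Gamma^{-1})_{[1:n]\setminus\mathcal J}$. Hence all principal submatrices of $X$ of order $n-3$ are positive definite.

Put $w_j=e_j+e_{j+1}$ and $u_j=\Gamma w_j$. By (1), $u_j$ is nonnegative with support $[1{:}n]\setminus\{j,j+1\}$. Since $Xu_j=\varepsilon w_j$, we have $q_X(u_j)=0$ and $u_j^{\mathsf T}Xu_{j+1}\ge0$, and $X_{\operatorname{supp}(u_j)}$ is singular. This matrix has order $n-2$ and a positive definite principal submatrix of order $n-3$, so it is positive semidefinite by interlacing. Lemma 5.1 shows that $X$ is copositive.

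**Zeros.** Let $v$ be a zero of $X$, and let $\mathcal J$ be the complement of its support. By the above, $|\mathcal J|\le2$. The vector $w=Xv$ is nonzero and is supported in $\mathcal J$, and $\Gamma_{\mathcal J}w_{\mathcal J}=\varepsilon v_{\mathcal J}=0$. So $\Gamma_{\mathcal J}$ is singular, and (1) gives $\mathcal J=\{j,j+1\}$ for some $j$.

**Exposedness.** For $a,b\in\mathbb R^n$ let $W(a,b)$ have columns $a_je_j+b_je_{j+1}$. Put $W=W(\mathbf 1_n,\mathbf 1_n)$, so that $U=\Gamma W$ has columns $u_j$. Consider the following linear system in $(a,b)$:
$$U^{\mathsf T}W(a,b)=W(a,b)^{\mathsf T}U.\tag{2}$$
It is solved by $(\mathbf 1_n,\mathbf 1_n)$. We claim that for small $\varepsilon$ every solution is a multiple of this one. The coefficients of (2) are continuous in $\varepsilon\ge0$, and rank is lower semicontinuous, so it suffices to prove this for $\varepsilon=0$.

In that case $U=LV$, where $V=CL^{\mathsf T}W$ has rank three and has columns
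$$v_j=C(p_j+p_{j+1})=2\cot\varphi\,\big(1,\,-\cos((2j+1)\varphi),\,-\sin((2j+1)\varphi)\big)^{\mathsf T}.$$
Let $(a,b)$ solve (2) and put $M=L^{\mathsf T}W(a,b)$, so that $V^{\mathsf T}M=M^{\mathsf T}V$. Then $M=QV$ with $Q=(VV^{\mathsf T})^{-1}VM^{\mathsf T}$. As $V^{\mathsf T}QV$ is symmetric and $V$ has rank three, $Q$ is symmetric. Also
$$v_j^{\mathsf T}Qv_j=u_j^{\mathsf T}(a_je_j+b_je_{j+1})=0.$$
The $v_j$ represent $n\ge5$ distinct points of the nondegenerate conic $q_C=0$. Five such points determine the conic, so $Q=\lambda C$ for some $\lambda$. The equation $M=QV$ now reads $a_jp_j+b_jp_{j+1}=\lambda(p_j+p_{j+1})$. Thus $a_j=b_j=\lambda$ for all $j$, which proves the claim.

Fix $\varepsilon>0$ small enough for all of the above. Suppose that $Y\in\mathcal{COP}^n$ satisfies $\sum_jq_Y(u_j)=0$. Each $u_j$ is then a zero of $Y$, so $YU=W(a,b)$ for some $a,b$ by Lemma 2.1. Since $U^{\mathsf T}YU$ is symmetric, (2) holds, and so
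$$YU=\lambda W=(\lambda/\varepsilon)XU.$$
As $n$ is odd we have $\det W=2$. Hence $U$ is nonsingular and $Y$ is a multiple of $X$. The functional $Y\mapsto\sum_jq_Y(u_j)$ therefore exposes the ray of $X$. Finally, $X$ has rank $n\ge5$, so it is exceptional. □

A positive definite matrix $A$ of odd order can be extended with four rows, by applying the theorem to $A\oplus1$.

### 5.2 Two rows are not sufficient

**Theorem 5.3.** *For $m\ge3$, the matrix $I_m$ is not a principal submatrix of any extremal copositive matrix of order at most $m+2$.*

*Proof.* Appending zero rows and columns preserves extremality. So suppose, for a contradiction, that
$$X=\begin{pmatrix}I_m&-B\\-B^{\mathsf T}&F\end{pmatrix}\in\mathcal{COP}^{m+2}$$
is extremal. By Lemma 2.1 it is exceptional and its zeros span $\mathbb R^{m+2}$.

For $t\in[0,1]$ let $y(t)=(1-t,t)^{\mathsf T}$ and $\ell(t)=By(t)$. The unique minimiser of $q_X(x,y(t))$ over $x\ge0$ is the positive part $\ell(t)_+$, and the minimum is
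$$f(t)=q_F(y(t))-\sum_{i=1}^m\big(\ell_i(t)_+\big)^2\ge0.$$
The zeros of $X$ are thus the positive multiples of the vectors $v(t)=(\ell(t)_+,y(t))$ with $t\in\mathcal T:=f^{-1}(0)$.

Call $t\in(0,1)$ a *knot* if some $\ell_i$ changes sign at $t$. Since the zeros span $\mathbb R^{m+2}$, the entries of $v(t)$ are $m+2$ linearly independent functions. They are continuous and affine between knots, and the space of such functions has dimension two plus the number of knots. Hence there are exactly $m$ knots, one for each $\ell_i$. It follows that $f$ is continuously differentiable and quadratic between knots, and that $f''$ jumps at every knot.

Consequently $\mathcal T$ is a finite disjoint union of points and closed intervals. These intervals have no knot in their interior, so $v$ is affine on each of them. Any of their endpoints in $(0,1)$ is a knot. Let $t_1<\dots<t_e$ be the boundary points of $\mathcal T$ in $(0,1)$. All zeros lie in the span of $v(0),v(1),v(t_1),\dots,v(t_e)$, so $e\ge m$.

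We now assign two knots to each $k\in[1{:}e-1]$. There are two cases.

1. If $[t_k,t_{k+1}]\subseteq\mathcal T$, we assign $t_k$ and $t_{k+1}$. This case cannot occur for two consecutive values of $k$.
2. Otherwise $f>0$ on $(t_k,t_{k+1})$, while $f$ and $f'$ vanish at both ends. Then $f''$ is positive near both ends and has integral zero, so it is negative somewhere in between. The open interval therefore contains two knots, which we assign.

No knot is assigned twice. Hence $m\ge2(e-1)\ge2(m-1)$, contradicting $m\ge3$. □

## 6 Extremal Matrices With Large Certificates

Applying Theorem 5.2 to the matrices of Section 4 already gives, for odd $n$, exceptional exposed matrices with $\zeta(X)\ge(1-o(1))2^{n-3}$. However, all their proper principal submatrices are positive semidefinite plus nonnegative [9, Theorem 2.9], so they have $c_{\mathcal K}(X)\le1$. To defeat a base class, we will attach a small exceptional matrix while preserving extremality.

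We first need a form of Baumert's duplication of a variable [3], whose short proof we include.

**Lemma 6.1.** *Let $X\in\mathcal{COP}^n$ be exceptional and extremal, and let $t>0$. Then the matrix $X'\in\mathcal S^{n+1}$ with $q_{X'}(x)=q_X(x_1,\dots,x_{n-1},x_n+tx_{n+1})$ is exceptional and extremal.*

*Proof.* Clearly $X'$ is copositive and exceptional. Let $X'=Y+Y'$ with $Y,Y'$ copositive. Deleting either index $n$ or index $n+1$ from $X'$ leaves a positive diagonal scaling of $X$. On each of these two submatrices, $Y$ is therefore a multiple of $X'$. Both contain $X_{[1:n-1]}$, which is nonzero since otherwise $X$ would be nonnegative. So for some $\mu$ the matrices $Y$ and $\mu X'$ agree, except possibly in positions $(n,n+1)$ and $(n+1,n)$.

By Lemma 2.1, $X$ has a zero $v$ with $v_n>0$. Then $v'=(v,0)$ is a zero of both $Y$ and $Y'$, and $(X'v')_{n+1}=t(Xv)_n=0$. As $Yv'\ge0$ and $Y'v'\ge0$, we get $(Yv')_{n+1}=0=(\mu X'v')_{n+1}$. Hence the remaining entries agree as well. □

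The next lemma attaches the small matrix. We join two extremal matrices so that one entry between them is very negative, and show that some extremal summand of the result must retain both.

**Lemma 6.2.** *Let $A$ be positive definite of even order $m\ge2$, let $B\in\mathbb R_+^{m\times r}$, and let $H\in\mathcal{COP}^r$ be exceptional and extremal with $h_{11}>0$. For every $\lambda_0>0$ there exist $\lambda>\lambda_0$ and an exceptional extremal matrix of order $m+r+3$ which has a principal submatrix with quadratic form*
$$q_A(x-Bz)+\lambda q_H(z),\qquad x\in\mathbb R^m,\ z\in\mathbb R^r.$$

*Proof.* Let $E$ be the extension of $A$ from Theorem 5.2, with variables $(x,y)\in\mathbb R^m\times\mathbb R^3$. Write $\|x\|=\sqrt{q_A(x)}$, and write $\sigma(\cdot)$ for the sum of the entries of a vector.

**Joining $E$ and $H$.** Completing the square gives $q_E(x,y)=\|x-Py\|^2+g(y)$ for a matrix $P$ and a quadratic form $g$. Put
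$$d(y)=\min_{x\ge0}\|x-Py\|\le\|Py\|,\qquad f(y)=\min_{x\ge0}q_E(x,y)=d(y)^2+g(y).$$
The function $f$ is continuous, positively homogeneous of degree two, and nonnegative on $\mathbb R^3_+$. No zero of $E$ vanishes at both $m+1$ and $m+3$, so $f(e_2)>0$.

For $x\ge0$ the triangle inequality gives
$$\|x-Bz-Py\|^2\ge\big(\max\{0,d(y)-\|Bz\|\}\big)^2\ge d(y)^2-2d(y)\|Bz\|.$$
Hence there is a constant $c$ such that
$$q_E(x-Bz,y)+2c\,\sigma(y)\sigma(z)\ge f(y)\qquad\text{for all }x,y,z\ge0.\tag{3}$$
By continuity and homogeneity there are $\alpha,\theta>0$ such that, for $y,z\ge0$,
$$f(y)\ge\alpha y_2^2\ \text{ if }\sigma(y)\le(1+\theta)y_2,\qquad q_H(z)\ge\alpha z_1^2\ \text{ if }\sigma(z)\le(1+\theta)z_1.\tag{4}$$

For $\Lambda>0$ let $N$ be the symmetric matrix with
$$\begin{aligned}q_N(x,y,z)={}&q_E(x-Bz,y)+2c\,\sigma(y)\sigma(z)+\Lambda q_H(z)\\&+\frac{2\alpha\sqrt\Lambda}{\theta}\Big(\sigma(y)\sigma(z)-(1+\theta)y_2z_1\Big).\end{aligned}$$
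We claim that $N$ is copositive. For $x,y,z\ge0$, the first line is at least $f(y)+\Lambda q_H(z)\ge0$ by (3), and the second line is at least $-2\alpha\sqrt\Lambda\,y_2z_1$. If the second line is negative, then both conditions in (4) hold, and so
$$q_N(x,y,z)\ge\alpha\big(y_2-\sqrt\Lambda\,z_1\big)^2\ge0.$$
This proves the claim. Note that the entry of $N$ in position $(y_2,z_1)$ is $c'-\alpha\sqrt\Lambda$, where $c'$ does not depend on $\Lambda$.

**The extremal summands.** Write $N=\sum_kY_k$ as a finite sum of extremal matrices. The principal submatrix of $N$ on the variables $(x,y)$ is the extremal matrix $E$. That of $Y_k$ is therefore $\mu_kE$, with $\mu_k\ge0$ and $\sum_k\mu_k=1$.

Let $v$ be a zero of $H$. As $B$ is nonnegative, $\hat v=(Bv,0,v)$ is a zero of $N$, and hence of each $Y_k$. The $x$-part of $N\hat v$ vanishes and each $Y_k\hat v$ is nonnegative, so the $x$-part of each $Y_k\hat v$ vanishes. Writing $R_k$ for the $(x,z)$-block of $Y_k$, this says that $(\mu_kAB+R_k)v=0$. The zeros of $H$ span $\mathbb R^r$, so $R_k=-\mu_kAB$. Thus
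$$q_{Y_k}(x,0,z)=\mu_kq_A(x-Bz)+q_{H_k}(z)$$
for some $H_k\in\mathcal S^r$. Taking $x=Bz$ shows that $H_k$ is copositive and that $\sum_kH_k=\Lambda H$. Since $H$ is extremal, $H_k=\lambda_kH$ with $\lambda_k\ge0$.

**Choosing a summand.** Let $\eta$ be the diagonal entry of $E$ belonging to $y_2$, and put
$$\kappa=\sqrt{\eta\,\big((B^{\mathsf T}AB)_{11}+\lambda_0h_{11}\big)}.$$
Choose $\Lambda$ so large that $c'-\alpha\sqrt\Lambda<-\kappa$. By copositivity of its principal submatrices of order two, the $(y_2,z_1)$ entry of $Y_k$ is at least
$$-\sqrt{\mu_k\eta\,\big(\mu_k(B^{\mathsf T}AB)_{11}+\lambda_kh_{11}\big)}.$$
If $\mu_k=0$ or $\lambda_k\le\lambda_0\mu_k$, this is at least $-\kappa\mu_k$. These entries sum to less than $-\kappa$, so some $k$ has $\mu_k>0$ and $\lambda_k>\lambda_0\mu_k$. The extremal matrix $Y_k/\mu_k$ has the required principal submatrix with $\lambda=\lambda_k/\mu_k$. It is exceptional because it contains $E$. □

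We can now prove our main result.

**Theorem 6.3.** *Let $\mathcal K$ be a base class with $\mathcal K^r\ne\mathcal{COP}^r$. For every $n\ge2r+4$ there is an exceptional extremal matrix $X\in\mathcal{COP}^n$ with*
$$c_{\mathcal K}(X)\ge2^{\,n-2r-4}.$$
*The same bound holds for every nonzero summand in any decomposition of $X$ into copositive matrices.*

*Proof.* **Choosing a matrix outside $\mathcal K^r$.** As $\mathcal K^r$ is a convex cone, it omits an extremal matrix $H$. This matrix is exceptional because $\mathcal{SPN}^r\subseteq\mathcal K^r$.

We may assume that $H$ has a positive diagonal. Indeed, a row with zero diagonal entry is nonnegative and could be split off together with its column, so it must be a zero row. Deleting the zero rows and columns leaves an exceptional extremal matrix. We restore them using Lemma 6.1 with small $t>0$. The result is arbitrarily close to $H$, and so it lies outside the closed set $\mathcal K^r$.

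Let $\bar v$ be the sum of $r$ linearly independent zeros of $H$, and put $b=H\bar v$. These zeros span $\mathbb R^r$, so $\bar v>0$. By Lemma 2.1 we have $b\ge0$, and $b_i=0$ would make the $i$th row of $H$ orthogonal to all of these zeros. Hence $b>0$. The positive diagonal matrix $D$ with $d_{ii}=b_i/\bar v_i$ then satisfies
$$(\lambda H+D)\bar v=(\lambda+1)b\qquad\text{for all }\lambda.\tag{5}$$

**Constructing $X$.** Choose $s\in\{n-2r-4,\ n-2r-3\}$ with $r+s$ even. Choose $\lambda_0>0$ such that for all $\lambda>\lambda_0$,
$$\lambda H+D\ \text{ is nonsingular},\qquad\lambda H+D+s\,bb^{\mathsf T}\notin\mathcal K^r.\tag{6}$$
This is possible because $\det(\lambda H+D)$ is a nonzero polynomial in $\lambda$, and $\mathcal K^r$ is a closed cone omitting $H$. Apply Lemma 6.2 with
$$A=D\oplus I_s,\qquad B=\begin{pmatrix}I_r\\\mathbf 1_sb^{\mathsf T}\end{pmatrix}.$$
We obtain a matrix of order $2r+s+3\in\{n-1,n\}$. After using Lemma 6.1 if necessary, we have an exceptional extremal matrix $X$ of order $n$. Setting the first $r$ of the $x$-variables to zero, we find disjoint index sets $\mathcal L$ and $\mathcal R$, of sizes $s$ and $r$, with
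$$X_{\mathcal L\cup\mathcal R}=\begin{pmatrix}I_s&-\mathbf 1_sb^{\mathsf T}\\-b\mathbf 1_s^{\mathsf T}&\lambda H+D+s\,bb^{\mathsf T}\end{pmatrix},\qquad\lambda>\lambda_0.$$

**Counting vectors.** By (6) we have $X_{\mathcal R}\notin\mathcal K^r$. Since $\mathcal K$ is inherited by principal submatrices, each of the $2^s$ sets $\mathcal J\cup\mathcal R$ with $\mathcal J\subseteq\mathcal L$ has to be covered.

Suppose that $u$ covers $\mathcal J\cup\mathcal R$, and put $z=u_{\mathcal R}$ and $\tau=b^{\mathsf T}z$. The rows of $Xu$ in $\mathcal J$ and in $\mathcal R$ give
$$\xi_i:=u_i-\tau\ge0\quad(i\in\mathcal J),\qquad w:=(\lambda H+D)z+\Big(s\tau-\sum_{i\in\mathcal J}u_i\Big)b\ge0.$$
Let $\beta=\bar v^{\mathsf T}b>0$. Multiplying $w$ by $\bar v^{\mathsf T}$ and using (5), we obtain
$$\big(\lambda+1+\beta(s-|\mathcal J|)\big)\,\tau=\bar v^{\mathsf T}w+\beta\sum_{i\in\mathcal J}\xi_i.$$
Hence $\tau\ge0$. If $\tau=0$, then $w=0$ and all $\xi_i=0$. This gives $u_{\mathcal J}=0$ and $(\lambda H+D)z=0$, so $u=0$ by (6), which is impossible.

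Therefore $u_i\ge\tau>0$ for all $i\in\mathcal J$, and $\operatorname{supp}(u)\cap\mathcal L=\mathcal J$. Different sets $\mathcal J$ thus need different vectors, and $c_{\mathcal K}(X)\ge2^s\ge2^{n-2r-4}$.

Finally, each nonzero summand in a copositive decomposition of $X$ is a positive multiple of $X$, and so has the same value of $c_{\mathcal K}$. □

Combining this with the trivial upper bound gives a dichotomy.

**Corollary 6.4.** *For a base class $\mathcal K$, either $\mathcal K^n=\mathcal{COP}^n$ for all $n$, or $\max_{X\in\mathcal{COP}^n}c_{\mathcal K}(X)=\Theta(2^n)$.*

**Example 6.5.** Fix an integer $d\ge0$. Parrilo's cone of level $d$ [13] consists of those $X\in\mathcal S^n$ for which
$$(v_1^2+\dots+v_n^2)^d\,q_X(v_1^2,\dots,v_n^2)$$
is a sum of squares of polynomials. For $d=0$ this is $\mathcal{SPN}^n$. These cones form a base class $\mathcal K$, and by [6] we have $\mathcal K^5\ne\mathcal{COP}^5$. So for every $d$ and every $n\ge14$, some exceptional extremal matrix has $c_{\mathcal K}(X)\ge2^{n-14}$. The matrix may depend on $d$, but the bound does not.

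**Remark 6.6.** Closedness cannot be dropped from Corollary 6.4. Suppose that all principal submatrices without zeros are accepted free of charge. Any other index set contains the support of a zero, and that zero covers it by Lemma 2.1. One zero for each inclusion-minimal support is then enough. By Sperner's theorem this uses at most $\binom n{\lfloor n/2\rfloor}=o(2^n)$ vectors.

## 7 Conclusion

We have shown that the trivial bound on the size of Dickinson's certificate is essentially the true worst case. Treating Z-matrices separately saves only a vanishing fraction of the $2^n$ vectors. Accepting for free any base class that omits a copositive matrix, and splitting the matrix into summands, saves at most a constant factor. These bounds are unconditional, but they concern covering in the sense of Section 3. They do not apply to certificates with other rules of inference, such as changes of variables or rules based on inertia.

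The main tool was that a positive definite matrix can be made extremal by adding three rows if its order is even, and four if its order is odd. Two rows are not enough in general. We have not determined whether three always suffice in odd order, and we do not claim that the constant $2^{-2r-4}$ in Theorem 6.3 is optimal.
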